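# Large-Step Interior Point Algorithms with Logarithmically Many Factorizations for Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear complementarity problems of dimension $n$ with a $P_*(\kappa)$ matrix, where $\kappa$ is given. Starting in a large neighborhood of the central trajectory, our algorithms halve a bound on the complementarity gap with each factorization of the Newton matrix, whatever the values of $n$ and $\kappa$. Up to logarithmic factors, the first algorithm uses $O((1+\kappa)^4\sqrt n)$ solves per factorization, together with a subspace search of polynomial cost. The second is randomized and uses one inversion and $O((1+\kappa)^{12}n^2)$ expected further operations per iteration, again up to logarithmic factors. Thus reusing one matrix removes the factor $\sqrt n$ from the iteration bound of high-order large-step algorithms, even without monotonicity. All bounds refer to exact real arithmetic.

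**Key Words:** Interior point algorithm, Large-step, Complexity, Sufficient matrix, Linear complementarity problem.

**Abbreviated Title:** Large steps with few factorizations.

**AMS subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

A high-order interior point algorithm factorizes one Newton matrix per iteration and solves $\nu$ systems with it. For monotone linear complementarity problems, Zhao [18] bounded the number of iterations of such an algorithm by

$$O\Big(\min\{\zeta_u^{(\nu+2)/\nu},\ \zeta_u^{(\nu-1)/\nu}n^{\tau/\nu}\}\;n^{\max\{\tau,1/2\}}\ln(n\mu_0/\epsilon)\Big).$$

Here the neighborhood has radius $O(n^\tau)$, and $\zeta_u\ge1$ measures how closely the iterates approach the boundary. At best this is the short-step bound $O(\sqrt n\ln(n\mu_0/\epsilon))$, which Ai and Zhang [1] later attained with a first-order algorithm in a large neighborhood.

For $P_*(\kappa)$ matrices, Liu and Potra [9] and Potra [14] halve the gap in $O((1+\kappa)\sqrt n)$ iterations in large neighborhoods. Ma, Végh and Vladu [10] recently obtained $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. Closest to the present paper is the work of Jiang, Kyng and Zöcklein [6]. They solve linear programs in logarithmically many iterations, each consisting of one inversion and nearly quadratic expected further work. Their fixed-point method requires a certain matrix to have norm at most one. For a complementarity problem that matrix is the Cayley transform of the scaled problem matrix, and the requirement is equivalent to monotonicity.

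We prove a logarithmic iteration bound for all $P_*(\kappa)$ matrices. A typical iteration divides the parameter $\mu$ by a chosen factor $\rho\ge2$, factorizes the Newton matrix once, and returns to the neighborhood using only this factorization. Put $\Gamma=(1+4\kappa)\rho$. From a point of the neighborhood $\mathcal N(\mu_0)$ defined in Section 3, a gap of at most $\epsilon$ is reached in

$$\lceil\log_\rho(64n\mu_0/\epsilon)\rceil \tag{1.1}$$

iterations. We give two algorithms for an iteration. Algorithm 3.1 is deterministic and needs

$$O\big(\Gamma^4\sqrt n\,\ln^{3/2}(\Gamma n)\big) \tag{1.2}$$

solves with the factorized matrix or its transpose. It replaces the power series and line search of [18] by a search in a subspace. Algorithm 5.1 is randomized. After inverting the matrix it needs an expected total of

$$O\big(\Gamma^{12}n^2\ln^9(\Gamma n)\big) \tag{1.3}$$

operations. For $\kappa=0$, the bound (1.3) is close to the result of [6]. The main contribution is that (1.2) and (1.3) hold for $\kappa>0$, where the gap need not be convex on the feasible region.

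The new ingredient is Lemma 4.3. We add a proximal term in the complementarity products to a merit function. Until the merit function has dropped by a definite amount, the negative gradient of the sum then points uniformly towards one fixed point. This property takes the place of convexity.

Several other ingredients have earlier sources. Barrier terms of logarithmic degree are due to Peng, Roos and Terlaky [13], and our proximal term is of the type studied by Teboulle [15]. Acceleration by mutually orthogonal gradients goes back to Nemirovski and Yudin [12]; see [5] for its use beyond convexity. Karmarkar, O'Carroll and Sidford [7] save matrix-vector products by storing the dominant part of a matrix. The second algorithm combines Hamiltonian descent with a nonquadratic kinetic energy [11], velocity resets (cf. [17]), and entry sampling as in Carmon, Jin, Sidford and Tian [2].

Section 2 fixes notation. Sections 3 and 4 describe and analyse the first algorithm, and Section 5 treats the second. Section 6 allows arbitrary strictly feasible starting points. Section 7 collects the results.

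## 2. Notations

Products and powers of vectors are taken componentwise. We write $e$ for the vector of ones, $e_j$ for a unit vector, and $t^\pm=\max\{\pm t,0\}$. For $z=(x,s)\in R^{2n}$, the *gap* is $\gamma(z)=\langle x,s\rangle$. Arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random numbers have unit cost.

The following constants depend only on $n$, $\kappa\ge0$ and $\rho\ge2$:

$$K=1+4\kappa,\qquad \Gamma=K\rho,\qquad q=\lceil\log_2(10^4\Gamma n)\rceil,\qquad N=70\rho n,\qquad R=4KN,$$

$$\sigma=\frac1{500\Gamma},\qquad \eta=\frac{\sigma n}{100qK},\qquad \theta=\frac{\sigma}{10^4q\Gamma},\qquad r=\frac{\theta}{16q},\qquad G=\frac{4N}{r}.$$

They satisfy $N\le2^q$, $7R\le G$, $\eta/G\le r$, and

$$N/\eta=O(q\Gamma^2),\qquad R/(\sigma n)=O(\Gamma^2),\qquad 1/r=O(q^2\Gamma^2). \tag{2.1}$$

Proximity to the central trajectory is measured by

$$\Psi(z,\mu)=\sum_{i=1}^n\psi(x_is_i/\mu),\qquad \psi(t)=t+t^{-q}.$$

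## 3. The first algorithm

Given $M\in R^{n\times n}$ and $b\in R^n$, we seek $z=(x,s)$ with

$$s=Mx+b,\qquad x,s\ge0,\qquad \gamma(z)=0. \tag{LCP}$$

Let $\mathcal A=\{(x,s)\mid s=Mx+b\}$. Positive points of $\mathcal A$ are called *strictly feasible*. We make two assumptions.

**A1:** $M$ is a $P_*(\kappa)$ matrix for a known $\kappa$. That is, for every $\xi\in R^n$, the vector $a=\xi(M\xi)$ satisfies $\sum_i a_i^-\le K\sum_i a_i^+$.

**A2:** A strictly feasible point exists.

The case $\kappa=0$ is the monotone case of [18]. The matrices satisfying A1 for some $\kappa$ are exactly the sufficient matrices [16]. We use one result of Kojima, Megiddo, Noma and Yoshise [8, Chapter 4]: *under A1 and A2, every positive vector $w$ equals $xs$ for some strictly feasible $(x,s)$.*

Our iterates lie in the neighborhoods

$$\mathcal N(\mu)=\{z\text{ strictly feasible}\mid xs\ge\mu e,\ \gamma(z)\le64n\mu\}.$$

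One iteration solves the following recentering problem.

**(R)** Given $\mu>0$ and a strictly feasible $z^\circ$ with $\Psi(z^\circ,\mu)\le33\rho n$, find a strictly feasible $z$ with $\Psi(z,\mu)\le32n$.

Indeed, let $z^\circ\in\mathcal N(\mu_k)$ and put $\mu=2\mu_k/\rho$. Then $\Psi(z^\circ,\mu)\le32\rho n+n$. A solution of (R) has $\gamma(z)\le32n\mu$, and it has $xs\ge\mu e/2$ because $32n\le2^q$. It therefore belongs to $\mathcal N(\mu_k/\rho)$. This gives (1.1), and it remains to solve (R).

Let $D=\operatorname{diag}((s^\circ/x^\circ)^{1/2})$. Replace $(x,s)$ by $(Dx,D^{-1}s)/\sqrt\mu$ and $M$ by $D^{-1}MD^{-1}$, and scale $b$ accordingly. This preserves A1. Until the end of Section 5 we may thus assume

$$\mu=1,\qquad x^\circ=s^\circ\ge e/2,\qquad \gamma(z^\circ)\le N/2.$$

The matrix $I+M$ is now a diagonal rescaling of the Newton matrix at $z^\circ$. It is nonsingular, since $M\xi=-\xi$ and A1 imply $\xi=0$. Put

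$$A=\begin{pmatrix}(I+M)^{-1}\\ I-(I+M)^{-1}\end{pmatrix}.$$

A product with $A$ or $A^T$ costs one *solve* with $I+M$ or its transpose. We have $\mathcal A=z^\circ+\operatorname{range}A$, and for $z,z'\in\mathcal A$,

$$z-z'=Ap,\quad\text{where } p=(x-x')+(s-s')\ \text{ and so }\ \|p\|_1\le\|z-z'\|_1. \tag{3.1}$$

For $z>0$ and weights $c\in[1,2]^n$, define the merit function

$$F_c(z)=\sum_i c_i\varphi_i(z),\qquad \varphi_i(z)=\psi(x_is_i)+(\theta/x_i)^q+(\theta/s_i)^q.$$

Note that $F_c(z^\circ)\le67\rho n\le N-2\eta$.

Both algorithms work in *rounds*. A round starts at a point $\bar z$, with products $\bar w=\bar x\bar s$, and aims to lower the merit function by $\eta$. It uses

$$h(z)=\sum_i\Big(x_is_i-\bar w_i-\bar w_i\ln\frac{x_is_i}{\bar w_i}\Big),\qquad \Phi_c=F_c+h.$$

We have $h(\bar z)=0$. Since $t^2-1-2\ln t\ge(t-1)^2$ for $t>0$,

$$h(z)\ge\|(xs)^{1/2}-\bar w^{1/2}\|_2^2. \tag{3.2}$$

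The first algorithm keeps an index set $S$ and a subspace $V\subset R^n$. Its thresholds are

$$L=\frac{\sqrt n}{q^{3/2}\Gamma^3},\qquad \Lambda=\frac{2\sqrt K\,L}{r},\qquad \chi=\frac{\sigma n}{4R}.$$

**Algorithm 3.1:** Set $S=\emptyset$, $V=\{0\}$ and $z=z^\circ$. At all times, $c_i=1$ for $i\in S$ and $c_i=2$ otherwise. Whenever $z$ is set or changed, put every $i\notin S$ with $\varphi_i(z)>L$ into $S$, and adjoin rows $i$ and $n+i$ of $A$ to $V$.

*Step 1:* If $\Psi(z,1)\le32n$, stop. Otherwise begin a round with $\bar z=z$, $\bar F=F_c(z)$ and $m=0\in R^n$.

*Step 2:* If $F_c(z)\le\bar F-\eta$, go to Step 1. Let $g'$ be the orthogonal projection of $g=A^T\nabla\Phi_c(z)$ onto $V$. If $\|g'\|_2>\chi$, set

$$z\leftarrow z-\frac{\chi r^2}{2KN}\,\frac{Ag'}{\|g'\|_2}$$

and repeat Step 2.

*Step 3:* Compute $g''=g-g'$, adjoin it to $V$, and put $\alpha=\min\{1,\|g''\|_2/\Lambda\}$. If $\alpha<1$, add $g''$ to $m$ and adjoin to $V$ every $e_j$ with $|m_j|>\Lambda$. In either case set

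$$z\leftarrow z-\frac{\alpha r}{\sqrt K}\,\frac{Ag''}{\|g''\|_2}$$

and go to Step 2. #

**Remark:** We store an orthonormal basis $U$ of $V$ together with $AU$. Since $U^Tg=(AU)^T\nabla\Phi_c(z)$ and $Ag'=AU(U^Tg)$, Step 2 needs no solve. The full vector $g$ is computed only in Step 3. #

## 4. Complexity of the first algorithm

The three lemmas of this section serve both algorithms. The first collects standard consequences of A1.

**Lemma 4.1:** *Let $z,z'$ be strictly feasible, and put $a=(x-x')(s-s')$, $v=(xs)^{1/2}$, $v'=(x's')^{1/2}$. Then*

*(i) $\sum_i a_i^-\le K\|v-v'\|_2^2$;*

*(ii) $\langle x,s'\rangle+\langle x',s\rangle\le K(\gamma(z)+\gamma(z'))$;*

*(iii) if $\gamma(z)\le3N/2$, then $\|z\|_1\le2(\langle x,s^\circ\rangle+\langle x^\circ,s\rangle)\le R$.*

*Moreover, $\|A\|_2^2\le K$.*

**Proof:** From $x_is_i'+x_i's_i\ge2v_iv_i'$ we get $a_i\le(v_i-v_i')^2$, so A1 gives (i). It also gives

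$$-\sum_i a_i\le(K-1)\|v-v'\|_2^2\le(K-1)(\gamma(z)+\gamma(z')),$$

which is (ii). Part (iii) follows from (ii), $z^\circ\ge e/2$ and $\gamma(z^\circ)\le N/2$.

Finally, $Ap=(\xi,M\xi)$ with $\xi+M\xi=p$, so $\xi_i(M\xi)_i\le p_i^2/4$. By A1,

$$\|Ap\|_2^2=\|p\|_2^2-2\langle\xi,M\xi\rangle\le\tfrac12(K+1)\|p\|_2^2.\qquad\#$$

**Lemma 4.2:** *Let $\gamma(\bar z)\le N$, and let $y\in R^{2n}$ be positive with $F_c(y)\le N$. Put $\lambda_i=\varphi_i(y)+\bar w_i$, so that $\sum_i\lambda_i\le2N$. Every $y'$ with $\|y'-y\|_\infty\le r$ is positive and satisfies*

$$\|\nabla F_c(y')\|_1+\|\nabla h(y')\|_1\le G.$$

*The $2\times2$ Hessian of the $i$-th term of $\Phi_c$ at $y'$ has norm at most $\lambda_i/r^2$.*

**Proof:** Since $N\le2^q$, we have $y\ge\theta e/2$. Each component thus changes by a relative amount of at most $1/(8q)$. Hence $y'\ge\theta e/3$ and $\varphi_i(y')\le2\varphi_i(y)$.

The function $\varphi_i$ is a sum of positive monomials in $x_i,s_i$ with exponents in $[-q,1]$. Its first and second partial derivatives at $y'$ are therefore bounded in absolute value by $6q\lambda_i/\theta$ and $36q^2\lambda_i/\theta^2$. For the $i$-th term of $h$, the corresponding bounds are $6\lambda_i/\theta$ and $18\lambda_i/\theta^2$.

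As $c_i\le2$, each of the variables $x_i,s_i$ contributes at most $(12q+6)\lambda_i/\theta\le\lambda_i/r$ to the sum of the gradient norms. The Hessian has norm at most $180q^2\lambda_i/\theta^2\le\lambda_i/r^2$. #

The next lemma replaces convexity. Only the case $y=z$ is needed in this section.

**Lemma 4.3:** *Let $\bar z$ be strictly feasible, with $\gamma(\bar z)\le N$ and $\Psi(\bar z,1)>32n$. There is a point $z^*\in\mathcal A$ with $\|z^*\|_1\le R$ and the following property. Whenever $c\in[1,2]^n$, $y>0$ and $z\in\mathcal A$ satisfy*

$$F_c(\bar z)-2\eta\le F_c(y)\le N,\qquad h(y)\le4\eta,\qquad \|z-y\|_\infty\le\eta/G,$$

*we have $\|z\|_1\le R$ and*

$$\langle\nabla\Phi_c(y),z-z^*\rangle\ge\sigma n.$$

**Proof:** Put $\hat w_i=(1-\sigma)\bar w_i$ if $\bar w_i\ge4$, and $\hat w_i=(1+\sigma)\bar w_i$ otherwise. Let $\hat z$ be strictly feasible with products $\hat w$, and define

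$$z^*=(1-4\theta)\hat z+4\theta z^\circ.$$

By Lemma 4.2, $z>0$, $h(z)\le5\eta$ and $\gamma(z)\le N+\eta$. By Lemma 4.1(iii), the points $z,\hat z,z^\circ$, and hence also $z^*$, have 1-norm at most $R$.

We first estimate the gain at $\hat z$. If $\bar w_i\ge4$, then $\psi(\bar w_i)-\psi(\hat w_i)\ge\sigma\bar w_i/2$, since $\psi'\ge1/2$ on $[2,\infty)$. Otherwise this difference is at least $-\sigma\bar w_i+\sigma\bar w_i^{-q}/2$. In both cases it is at least $\sigma\psi(\bar w_i)/2-6\sigma$. Therefore

$$\sum_i c_i\big(\psi(\bar w_i)-\psi(\hat w_i)\big)\ge\tfrac\sigma2\Psi(\bar z,1)-12\sigma n\ge4\sigma n.$$

Also $h(\hat z)\le\sigma^2N$, because $t-\ln(1+t)\le t^2$ for $|t|\le1/2$. Define

$$P(z)=\sum_i c_i\psi(x_is_i)+h(z),\qquad B=\Phi_c-P,\qquad Q(z)=\sum_i(c_i+1)x_is_i.$$

We have shown that

$$P(\hat z)\le F_c(\bar z)-4\sigma n+\sigma^2N. \tag{4.1}$$

On the positive orthant, $B$ is convex and nonnegative, and $P-Q$ is convex and decreasing in every variable.

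Next we bound the error caused by the nonconvex part $Q$. Lemma 4.1(i) and (3.2) give

$$Q(z-\hat z)\ge-6K\big(h(z)+h(\hat z)\big)\ge-30K\eta-6K\sigma^2N.$$

With $\varepsilon=\eta/G$, replacing $z$ by $y$ changes the left side by at most $6R\varepsilon+3n\varepsilon^2\le\eta$. Since $P-Q$ is convex and $Q$ is quadratic, (4.1) yields

$$\begin{aligned}\langle\nabla P(y),y-\hat z\rangle+B(y)&\ge\Phi_c(y)-P(\hat z)+Q(y-\hat z)\\&\ge4\sigma n-7K\sigma^2N-33K\eta\ \ge\ 2.6\,\sigma n.\end{aligned} \tag{4.2}$$

For $z^\circ$ a crude estimate suffices. We have $\nabla(P-Q)(y)\le0$ and $\nabla Q(y)\ge0$. By Lemma 4.1(iii),

$$\begin{aligned}\langle\nabla P(y),y-z^\circ\rangle&\ge\langle\nabla(P-Q)(y),y\rangle-\langle\nabla Q(y),z^\circ\rangle\\&\ge-(2q+2)N-3(2KN+\varepsilon R)\ \ge\ -11qKN.\end{aligned} \tag{4.3}$$

Finally, $z^*\ge2\theta e$, so $B(z^*)\le4n2^{-q}\le0.2\,\sigma n$. Multiply (4.2) by $1-4\theta$ and (4.3) by $4\theta$, and add the inequality $\langle\nabla B(y),y-z^*\rangle\ge B(y)-B(z^*)$. Using $B(y)\ge0$, we obtain

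$$\langle\nabla\Phi_c(y),y-z^*\rangle\ge\big(2.6(1-4\theta)-0.31-0.2\big)\sigma n\ge2\sigma n.$$

The claim follows because $|\langle\nabla\Phi_c(y),z-y\rangle|\le\eta\le\sigma n$. #

**Theorem 4.4:** *Under A1, Algorithm 3.1 solves (R) with one factorization and $O(q^{3/2}\Gamma^4\sqrt n)$ solves. Its remaining work is at most $(q\Gamma)^{O(1)}n^{7/2}$ operations.*

**Proof:** We first show by induction that $z$ stays strictly feasible and that $\Phi_c(z)$ never increases within a round. This implies $F_c(z)\le\Phi_c(z)\le\bar F\le N$, so Lemma 4.2 applies. Every move has Euclidean length at most $r$. There are three kinds of change.

- A move in Step 2 lowers $\Phi_c$ by at least $\chi^2r^2/(4KN)$. This follows from Taylor's formula and $\lambda_i\le2N$.
- In Step 3, $g''$ is orthogonal to the rows of $A$ belonging to $S$. Only pairs $(x_i,s_i)$ with $i\notin S$ move. For these, $\varphi_i(z)\le L$ and $\bar w_i\le\varphi_i(\bar z)\le L$. The decrease is thus at least $\alpha r\|g''\|_2/\sqrt K-L\alpha^2\ge L\alpha^2$.
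- Putting an index into $S$ lowers $\Phi_c$ and $F_c$ by more than $L$.

A round begins with $\Phi_c=F_c$ and ends with $\Phi_c\ge F_c\ge0$. Hence all these decreases, summed over the whole algorithm, total at most $N$. In particular,

$$|S|+\sum_{\text{Step 3}}\alpha^2\le N/L, \tag{4.4}$$

and at most $N/\eta$ rounds are completed.

Now fix a round, and write the point of Lemma 4.3 as $z^*=z^\circ+Ap^*$. On entering Step 3 we have $F_c(z)>\bar F-\eta\ge F_c(\bar z)-\eta$, since the weights only decrease. Consequently $h(z)<\eta$, and Lemma 4.3 applies with $y=z$.

Moreover, $z=z^\circ+Ap$ with $p\in V$. By (3.1), both $\|p^*\|_1$ and $\|p-p^*\|_2$ are at most $2R$. As $g''\perp p$,

$$-\langle g'',p^*\rangle=\langle g-g',p-p^*\rangle\ge\sigma n-2R\chi=\sigma n/2. \tag{4.5}$$

In particular $g''\ne0$, so Step 3 is well defined.

Every vector added to $m$ has norm less than $\Lambda$. Once $|m_j|>\Lambda$, we have $e_j\in V$, and $m_j$ stays fixed for the rest of the round. Thus $\|m\|_\infty\le2\Lambda$. After $k$ additions, (4.5) gives

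$$k\sigma n/2\le-\langle m,p^*\rangle\le4\Lambda R.$$

A round therefore executes Step 3 with $\alpha<1$ at most $8\Lambda R/(\sigma n)$ times. Every other move lowers $\Phi_c$ by a fixed amount, so each round ends and the algorithm terminates.

The vectors $g''$ are mutually orthogonal. The number of unit vectors adjoined in a round is at most the final value of $\|m\|_2^2/\Lambda^2$, and hence at most that round's sum of $\alpha^2$. By (4.4), at most $N/L$ unit vectors are adjoined in total. The same bound holds for $|S|$ and for the number of steps with $\alpha=1$.

Each execution of Step 3 and each adjoined vector costs $O(1)$ solves. By (2.1), the number of solves is

$$O\Big(\frac NL+\frac N\eta\cdot\frac{\Lambda R}{\sigma n}\Big)=O\Big(\frac{\Gamma n}{L}+q^3\Gamma^{13/2}L\Big)=O(q^{3/2}\Gamma^4\sqrt n).$$

This also bounds $\dim V$. There are at most $4KN^2/(\chi r)^2=(q\Gamma)^{O(1)}n^2$ moves in Step 2. Apart from solves, a move or a basis extension costs $O(n(q+\dim V))$ operations. This proves the last assertion. #

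**Remark:** For fixed $\kappa$ and $\rho$, the number of solves is within logarithmic factors of the number of Newton steps a short-step algorithm uses for the same reduction, but all our solves share one matrix. The count is of interest when it is below $n$, since $n$ solves give the whole inverse. The bound on the remaining work exceeds the cost of a dense factorization, which motivates the second algorithm.

## 5. The second algorithm and its complexity

We now compute $A$ explicitly and take $c=e$, writing $F$ and $\Phi$ for $F_c$ and $\Phi_c$. Define the kinetic energy

$$E(m)=\frac\eta n\sum_{j=1}^n\cosh m_j.$$

The flow $\dot z=A\nabla E(m)$, $\dot m=-A^T\nabla\Phi(z)$ conserves $\Phi+E$, whether or not $\Phi$ is convex. We simulate it by sampling single entries of $A$.

Let $C$ be $A$ or $A^T$. It has $d\le2n$ rows, and its columns satisfy $\|C_j\|_2^2\le K$. Put

$$\pi_{ij}=\frac{C_{ij}^2}{2\|C_j\|_2^2}+\frac1{2d},$$

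with $\pi_{ij}=1/d$ if $C_j=0$. Given $u\ne0$, draw $j$ with probability $|u_j|/\|u\|_1$, then draw $i$ with probability $\pi_{ij}$, and set

$$\xi(C,u)=\|u\|_1\operatorname{sign}(u_j)\,\frac{C_{ij}}{\pi_{ij}}\,e_i.$$

Set $\xi(C,0)=0$. Since $\pi_{ij}\ge C_{ij}^2/(2K)$ and $\pi_{ij}\ge|C_{ij}|/\sqrt{2Kn}$, we have for every $i$

$$\mathbb E\,\xi=Cu,\qquad \mathbb E\,\xi_i^2\le2K\|u\|_1^2,\qquad \xi_i^2\le2Kn\|u\|_1^2. \tag{5.1}$$

The time horizon, the number of steps and the step length are

$$T=\frac{3qR}{\sigma n},\qquad J=\lceil12800\,qKT^2G^2\rceil,\qquad \alpha=T/J.$$

**Algorithm 5.1:** Set $z=z^\circ$.

*Step 1:* If $\Psi(z,1)\le32n$, stop. Otherwise begin a round with $\bar z=y^0=z$, $\bar F=F(z)$, $p^0=m^0=0$ and $k=0$.

*Step 2:* While $k<J$ and

$$F(y^k)>\bar F-2\eta,\qquad \Phi(y^k)+E(m^k)\le\bar F+2\eta, \tag{5.2}$$

put $u^k=\nabla E(m^k)$, compute with fresh samples

$$p^{k+1}=p^k+\alpha u^k,\qquad y^{k+1}=y^k+\alpha\,\xi(A,u^k),\qquad m^{k+1}=m^k-\alpha\,\xi(A^T,\nabla\Phi(y^k)),$$

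and increase $k$ by one.

*Step 3:* Compute $z'=\bar z+Ap^k$. If $z'>0$ and $F(z')\le\bar F-\eta$, the round is *successful* and we set $z=z'$. Go to Step 1. #

**Lemma 5.1:** *Conditionally on the past, each round is successful with probability at least $1/2$.*

**Proof:** Whenever a step is taken, (5.2) gives

$$F(y^k)\le N,\qquad h(y^k)+E(m^k)\le4\eta. \tag{5.3}$$

Hence $\|u^k\|_1\le4\eta$, $\|m^k\|_\infty\le\ln(8n)$ and $\|\nabla\Phi(y^k)\|_1\le G$.

Put $\varepsilon=\eta/G$. Let $\Delta y,\Delta m$ denote the increments of a step, taken to be zero after the loop ends. By (5.1), every component of $\Delta y/\varepsilon$ and of $\Delta m$ has conditional second moment at most

$$32K\alpha^2G^2\le\frac1{400qJ}. \tag{5.4}$$

Its absolute value is at most $1/(20q)$, because $J\ge qn$. In particular $\|\Delta y\|_\infty\le r$, so all $y^k$ are positive.

*Sampling errors.* Up to the end of the loop, define

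$$z^k=\bar z+Ap^k,\qquad g^k=A^T\nabla\Phi(y^k),\qquad \tilde m^k=-\alpha\sum_{l<k}g^l.$$

The $3n$ components of $(y^k-z^k)/\varepsilon$ and $m^k-\tilde m^k$, stopped at the end of the loop, are martingales starting at zero. Their increments are bounded by $b_0=1/(10q)$, and their total conditional variances by $v_0=1/(400q)$.

Freedman's inequality [3] says that such a martingale reaches absolute value 1 with probability at most $2\exp(-1/(2b_0+2v_0))$, which is at most $2\exp(-q)$. Except with probability $0.001$, we thus have at all times

$$\|y^k-z^k\|_\infty\le\varepsilon,\qquad \|m^k-\tilde m^k\|_\infty\le1. \tag{5.5}$$

*Energy.* By Lemma 4.2 and Taylor's formula, one step increases $\Phi+E$ by at most $X_k+Y_k$, where

$$X_k=\langle\nabla\Phi(y^k),\Delta y\rangle+\langle u^k,\Delta m\rangle,$$

$$Y_k=\frac1{2r^2}\sum_i\lambda_i(\Delta y_i^2+\Delta y_{n+i}^2)+\frac\eta n\sum_j\cosh(m_j^k)\,\Delta m_j^2.$$

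The conditional mean of $X_k$ is $\alpha\langle\nabla\Phi(y^k),Au^k\rangle-\alpha\langle u^k,g^k\rangle=0$. Each increment has at most one nonzero component, so (5.3) and (5.4) give, conditionally,

$$\mathbb E X_k^2\le\frac{2(G^2\varepsilon^2+16\eta^2)}{400J}=\frac{34\eta^2}{400J},\qquad \mathbb E Y_k\le\frac{2N\varepsilon^2/r^2+4\eta}{400J}\le\frac{5\eta}{400J}.$$

By the maximal inequality for square-integrable martingales, a partial sum of the $X_k$ reaches $\eta/2$ with probability at most $0.34$. By Markov's inequality, the sum of the $Y_k$ reaches $\eta/2$ with probability at most $0.025$.

The initial energy is $\bar F+\eta$. With probability greater than $1/2$, therefore, (5.5) and the second inequality in (5.2) hold at all times, including the last. We assume this from now on.

*Progress.* Suppose that $J$ steps are taken. Write the point of Lemma 4.3 as $z^*=\bar z+Ap^*$, so that $\|p^*\|_1\le2R$. By (5.2), (5.3) and (5.5), that lemma gives $\langle g^k,p^k-p^*\rangle\ge\sigma n$ for all $k<J$. Also $\|\tilde m^k\|_\infty\le\ln(8n)+2\le q$ for all $k\le J$. Summation by parts yields

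$$\begin{aligned}T\sigma n&\le\sum_{k<J}\langle\tilde m^{k+1}-\tilde m^k,p^*-p^k\rangle\\&=\langle\tilde m^J,p^*-p^J\rangle+\alpha\sum_{k<J}\langle\tilde m^{k+1},u^k\rangle\\&\le2qR+8q\eta T\ \le\ \big(\tfrac23+0.08\big)T\sigma n,\end{aligned}$$

a contradiction. The loop must therefore end with $F(y^k)\le\bar F-2\eta$. By (5.5) and Lemma 4.2, $z^k>0$ and $F(z^k)\le\bar F-\eta$. #

**Theorem 5.2:** *Under A1, Algorithm 5.1 solves (R) with one inversion and $O(q^9\Gamma^{12}n^2)$ expected further operations. Its output is always a solution of (R).*

**Proof:** Steps 1 and 3 guarantee that the output solves (R). There are at most $N/\eta$ successful rounds, so Lemma 5.1 bounds the expected number of rounds by $2N/\eta=O(q\Gamma^2)$. By (2.1), $J=O(q^7\Gamma^{10}n^2)$.

It remains to implement a step in $O(q)$ operations. The cumulative sums of the $\pi_{ij}$ are computed once, at cost $O(n^2)$. A step changes at most one component of $u^k$ and two components of $\nabla\Phi(y^k)$. We keep the absolute values of these components in binary trees of partial sums, so sampling and updating cost $O(q)$. Each of the sums $F$, $h$ and $E$ changes in at most one term.

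The component $p_j$ is brought up to date only when $u_j$ changes or the loop ends, using the number of steps since its last update. Steps 1 and 3 cost $O(n^2+nq)$. Multiplying the bounds proves the theorem. #

## 6. Other starting points

The starting point in [18] need not belong to any $\mathcal N(\mu)$. We can reach such a neighborhood by shifting the constraints and then gradually removing the shift, in the spirit of shifted barrier methods [4].

**Theorem 6.1:** *Assume A1, and let $\tilde z$ be strictly feasible. Put $\mu=\max_i\tilde x_i\tilde s_i$, $u=(\tilde x\tilde s/\mu)^{1/2}$ and $\zeta=\|u^{-1}\|_\infty$. Take $\rho=4K$. Then a point of $\mathcal N(\mu/2)$ can be found by solving $O(q\ln(q\zeta))$ problems (R), all with the matrix $M$ but possibly with different vectors $b$.*

**Proof:** Let $d=(\tilde x(u^{-1}-e),\tilde s(u^{-1}-e))$. Then $0\le d\le\zeta\tilde z$, and all products of $\tilde z+d$ equal $\mu$. Each set $\mathcal A+td$ is the affine space of a problem with matrix $M$.

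We maintain $t\in(0,1]$ and a positive $z\in\mathcal A+td$ with $\Psi(z,\mu)\le32n$. Initially $t=1$ and $z=\tilde z+d$. Put $\alpha=1/(4q)$.

Apply Lemma 4.1(ii), which does not use the scaling, to $z$ and $\tilde z+td$. It gives $\gamma(z+\tilde z)\le33(K+1)n\mu$. Since $(1-\alpha)^{-2q}\le2$, every $z'$ with

$$(1-\alpha)z\le z'\le z+\tilde z \tag{6.1}$$

satisfies $\Psi(z',\mu)\le33(K+1)n+64n\le33\rho n$.

If $t\zeta>\alpha$, take $z'=(1-\alpha)z+\alpha\tilde z$. This point satisfies (6.1) and lies in $\mathcal A+(1-\alpha)td$. Solve (R) from it and replace $t$ by $(1-\alpha)t$.

After at most $\lceil4q\ln(4q\zeta)\rceil$ repetitions we have $t\zeta\le\alpha$, and hence $td\le\alpha\tilde z$. Now $z'=(1-\alpha)(z-td)+\alpha\tilde z$ lies in $\mathcal A$ and satisfies (6.1). One more solution of (R) gives a point of $\mathcal N(\mu/2)$. #

## 7. Conclusion

The reduction to (R) in Section 3, together with Theorems 4.4 and 5.2, gives the main result.

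**Theorem 7.1:** *Let $M$ be a $P_*(\kappa)$ matrix with $\kappa$ known. Let $\rho\ge2$, $\Gamma=(1+4\kappa)\rho$ and $0<\epsilon\le n\mu_0$. From a point of $\mathcal N(\mu_0)$, a strictly feasible point with gap at most $\epsilon$ is found in*

$$\lceil\log_\rho(64n\mu_0/\epsilon)\rceil$$

*iterations. Each iteration can be carried out in either of the following ways:*

*(i) deterministically, with one factorization, $O(\Gamma^4\sqrt n\ln^{3/2}(\Gamma n))$ solves with the factorized matrix or its transpose, and further work polynomial in $n$ and $\Gamma$;*

*(ii) with one inversion and $O(\Gamma^{12}n^2\ln^9(\Gamma n))$ expected further operations.* #

**Corollary 7.2:** *Suppose in addition that $n\ge2$, that $\epsilon\le\mu_0$, and that inversion costs $O(n^\omega)$ for a fixed $\omega\in(2,3]$. If $1+4\kappa\le n^{(\omega-2)/25}$, then*

$$O\Big(1+\frac{\ln(\mu_0/\epsilon)}{\ln n}\Big)$$

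*iterations suffice, each of expected cost $O(n^\omega)$.*

**Proof:** Take $\rho=2n^{(\omega-2)/25}$ in Theorem 7.1(ii). Then $\Gamma^{12}=O(n^{24(\omega-2)/25})$, so the further work per iteration is $O(n^\omega)$. #

**Remarks:**

i) In the setting of [18], $\kappa=0$ and the starting point satisfies $\|u-u^{-1}\|_2\le\beta n^\tau$, where $u=(xs/\mu_0)^{1/2}$ and $\beta=O(1)$. Both $\zeta$ and $\mu/\mu_0$ in Theorem 6.1 are then at most $(1+\beta n^\tau)^2$. For $n\ge2$, Theorems 6.1 and 7.1 give

$$O\big((1+\tau)\ln^2n+\ln(n\mu_0/\epsilon)\big)$$

iterations from the same starting point. With Algorithm 5.1, each has expected cost $O(n^3)$, the cost of an iteration in [18]. Neither $\zeta_u$ nor a power of $n$ multiplies the logarithm.

ii) The dependence on $\kappa$ has moved from the number of factorizations into the work between them, and we have not optimized its exponents. The total work improves on the bounds of [9], [10] and [14] when $\kappa$ is bounded or is a sufficiently small power of $n$. For large $\kappa$ their bounds on the total work are better.
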